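# A Short Convergence Proof for the Majorization-Minimization Algorithm for the Karcher Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

T. Zhang proved that his majorization-minimization (MM) algorithm converges to the Karcher mean of \(n\) positive definite matrices from any positive definite starting point, and that the objective values converge linearly. We give a short, self-contained proof that uses no matrix derivatives and no subsequences. It rests on two scalar inequalities, which pass to matrices by the spectral theorem. The proof also makes the rate explicit: if \(F\) is the sum of squared distances and \(X_1\) is the starting point, every step multiplies \(F-\min F\) by at most \(1-(1+F(X_1)/n)^{-1/2}\).

## 1 Introduction

The geometric mean of positive numbers \(a_1,\dots,a_n\) is the number \(x>0\) that minimizes \(\sum_i\log^2(x/a_i)\). This description still makes sense for real symmetric positive definite matrices \(A_1,\dots,A_n\in\mathbb R^{p\times p}\), where it defines the Karcher mean:

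\[
\hat X=\arg\min_{X\succ0}F(X),\qquad F(X)=\sum_{i=1}^n\operatorname{dist}(A_i,X)^2, \tag{1}
\]

with \(\operatorname{dist}(A,X)=\|\log(A^{-1/2}XA^{-1/2})\|\) and \(\|\cdot\|\) the Frobenius norm.

Many algorithms are available for (1). Jeuris et al. [5] compare first-order and second-order methods, Bini and Iannazzo [4] study a Richardson-type iteration, and H. Zhang and Sra [9] give rates for Riemannian gradient methods. T. Zhang [10] introduced an MM algorithm that needs no step size. His main theorem [10, Theorem 3.1] states that its iterates converge to \(\hat X\) and that the objective values converge linearly.

The two proofs of this theorem that we know are the original one and the expanded one in [11]. Both show that a surrogate function lies above \(F\) by determining all solutions of a nonlinear matrix equation. They then obtain convergence from a subsequence argument, and the rate from second derivatives near the limit.

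The purpose of this paper is to replace these three arguments with a direct estimate of one step. The main observation is that the majorization follows from its scalar case, by Klein's trace inequality. The same device bounds \(F\) from below. Evaluating the surrogate at one explicit matrix and comparing the two bounds gives a contraction of \(F-\min F\) at every step, and the whole theorem follows.

The ingredients are known. The scalar majorization and its proof by convexity appear in [11, Section 3.3], where they motivate the surrogate but are not used to prove the matrix case. Klein's inequality can be found in [8, Proposition 8.3.5]. The lower bound is the exponential metric increasing property [1], [2, Theorem 6.1.4]. Comparing the decrease in one step with the remaining gap goes back to Polyak [7]. It is a standard method for MM algorithms [6, Proposition 2.10], and is used near the limit in [10, 11]. We prove every one of these facts that we use.

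Section 2 collects the background. Section 3 states the algorithm and proves the theorem. Section 4 compares the proof with the earlier ones and examines the rate on an example.

## 2 Background

For symmetric matrices we write \(\langle P,Q\rangle=\operatorname{tr}(PQ)\), and \(P\preceq Q\) when \(Q-P\) is positive semidefinite. Recall that \(\langle P,Q\rangle\ge0\) if \(P,Q\succeq0\). A function of a diagonalizable matrix is defined through its eigenvalues, and this operation commutes with similarity.

### 2.1 The matrix geometric mean

The function \(F\) is continuous, and \(F(X)\le c\) confines \(X\) to the compact set \(e^{-\sqrt c}A_1\preceq X\preceq e^{\sqrt c}A_1\). Hence \(F\) attains its minimum, which we denote by \(F_*\). Uniqueness of the minimizer will come out of the proof.

### 2.2 From scalars to traces

**Lemma 2.1** (Klein's inequality). *Let \(\varphi_r,\psi_r:\mathbb R\to\mathbb R\) be finitely many functions with \(\sum_r\varphi_r(a)\psi_r(b)\ge0\) for all real \(a,b\). Then \(\sum_r\langle\varphi_r(P),\psi_r(Q)\rangle\ge0\) for all symmetric \(P,Q\in\mathbb R^{p\times p}\).*

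*Proof.* Take orthonormal eigenbases, \(Pu_j=a_ju_j\) and \(Qv_k=b_kv_k\). The sum in question equals \(\sum_{j,k}(u_j^Tv_k)^2\sum_r\varphi_r(a_j)\psi_r(b_k)\). ∎

## 3 The algorithm and its convergence

Define two positive functions on \((0,\infty)\) by

\[
g_1(x)=\Big(\sqrt{1+\log^2x}+\log x\Big)x^{-1},\qquad g_2(x)=\Big(\sqrt{1+\log^2x}-\log x\Big)x,
\]

and, for \(X\succ0\), two positive definite matrices by

\[
\begin{aligned}
f_1(X)&=\sum_{i=1}^nA_i^{-1/2}g_1(A_i^{-1/2}XA_i^{-1/2})A_i^{-1/2}=\sum_{i=1}^ng_1(A_i^{-1}X)A_i^{-1},\\
f_2(X)&=\sum_{i=1}^nA_i^{1/2}g_2(A_i^{-1/2}XA_i^{-1/2})A_i^{1/2}=\sum_{i=1}^nA_i\,g_2(A_i^{-1}X).
\end{aligned}\tag{2}
\]

Zhang's algorithm is

\[
X_{k+1}=T(X_k),\qquad T(X)=f_2(X)^{1/2}\big(f_2(X)^{1/2}f_1(X)f_2(X)^{1/2}\big)^{-1/2}f_2(X)^{1/2}. \tag{3}
\]

We take these formulas from [11, (7)]. They give the minimizer of the surrogate constructed in [10, Lemmas 3.2–3.4], where the names \(f_1\) and \(f_2\) are interchanged. All we need from (3) is that \(W=T(X)\) satisfies

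\[
W\succ0,\qquad Wf_1(X)W=f_2(X). \tag{4}
\]

**Theorem 3.1.** *Let \(A_1,\dots,A_n\) and \(X_1\) be any positive definite \(p\times p\) matrices. Then (1) has a unique solution \(\hat X\), the sequence (3) converges to \(\hat X\), and \(F(X_k)\) converges linearly. More precisely, put*

\[
q=1-\frac1{\sqrt{1+F(X_1)/n}}\in[0,1).
\]

*Then for every \(k\ge1\),*

\[
F(X_{k+1})-F_*\le q\,\big(F(X_k)-F_*\big),\qquad n\operatorname{dist}(\hat X,X_k)^2\le q^{k-1}\big(F(X_1)-F_*\big).
\]

The proof uses an upper and a lower bound for a single distance.

**Lemma 3.2.** *Let \(A,Y\succ0\), and put \(L_A=\log A\) and \(S_A=(I+L_A^2)^{1/2}\). Then*

\[
\operatorname{dist}(A,Y)^2\le\|L_A\|^2+\langle S_A-L_A,\,Y-I\rangle+\langle S_A+L_A,\,Y^{-1}-I\rangle .
\]

**Lemma 3.3** (exponential metric increasing property). *For all \(A,Y\succ0\),*

\[
\operatorname{dist}(A,Y)\ge\|\log Y-\log A\|.
\]

To use the lemmas, we move the current iterate to \(I\) by a congruence and set \(L=\sum_i\log A_i\). Lemma 3.2 then shows that one step lowers \(F\) by at least an explicit multiple of \(\|L\|^2\), while Lemma 3.3 shows that the remaining gap is at most \(\|L\|^2/n\). Sections 3.1 and 3.2 prove the lemmas, and Section 3.3 proves the theorem.

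In the proofs of both lemmas we write \(P=\log(A^{-1/2}YA^{-1/2})\), so that \(\operatorname{dist}(A,Y)=\|P\|\).

### 3.1 Proof of Lemma 3.2

For real \(l,t\) and \(s=\sqrt{1+l^2}\), we have

\[
t^2\le l^2+(s-l)(e^le^t-1)+(s+l)(e^{-l}e^{-t}-1). \tag{5}
\]

Indeed, as functions of \(t\), the two sides have the same value and slope at \(t=-l\). Since \((s-l)(s+l)=1\), the second derivative of the right side is \(u+u^{-1}\ge2\), where \(u=(s-l)e^{l+t}>0\).

By Lemma 2.1, we may substitute \(L_A\) for \(l\) and \(P\) for \(t\) in (5) and take traces:

\[
\|P\|^2\le\|L_A\|^2+\operatorname{tr}\big[(S_A-L_A)(Ae^P-I)\big]+\operatorname{tr}\big[(S_A+L_A)(A^{-1}e^{-P}-I)\big].
\]

Here \(Ae^P=A^{1/2}YA^{-1/2}\) and \(A^{-1}e^{-P}=A^{-1/2}Y^{-1}A^{1/2}\). The factors \(A^{\pm1/2}\) commute with \(S_A\) and \(L_A\), so they cancel inside the traces. ∎

### 3.2 Proof of Lemma 3.3

The usual proof integrates along a geodesic [2, Section 6.1], and we give a discrete version of it. Lemma 2.1, applied to \((a-b)^2\le e^{-a}e^b+e^ae^{-b}-2\), gives

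\[
\|\log C-\log B\|^2\le\operatorname{tr}(B^{-1}C+C^{-1}B-2I)\qquad(B,C\succ0).
\]

Apply this to consecutive terms of \(B_j=A^{1/2}e^{jP/m}A^{1/2}\), \(0\le j\le m\), which run from \(A\) to \(Y\). Each \(B_{j-1}^{-1}B_j\) is similar to \(e^{P/m}\), so each right side equals \(\|2\sinh(P/2m)\|^2\). The triangle inequality gives

\[
\|\log Y-\log A\|\le\|2m\sinh(P/2m)\|,
\]

and the right side tends to \(\|P\|\) as \(m\to\infty\). ∎

### 3.3 Proof of Theorem 3.1

Fix \(X\succ0\), and put \(W=T(X)\) and \(\kappa=\sqrt{1+F(X)/n}\). We first show that

\[
F(W)-F_*\le(1-1/\kappa)\big(F(X)-F_*\big). \tag{6}
\]

**Reduction to \(X=I\).** Let \(R=X^{-1/2}\), and apply the congruence \(M\mapsto RMR\) to the \(A_i\), to \(X\), to \(W\) and to the variable of \(F\). Each product \(A^{-1}Y\) becomes the similar matrix \(R^{-1}(A^{-1}Y)R\). Since \(\operatorname{dist}(A,Y)\) depends only on the eigenvalues of \(A^{-1}Y\), distances and values of \(F\) are unchanged. By (2), \(f_1\) becomes \(R^{-1}f_1R^{-1}\) and \(f_2\) becomes \(Rf_2R\), so (4) is preserved. We may therefore assume that \(X=I\).

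Set \(L=\sum_iL_{A_i}\) and \(S=\sum_iS_{A_i}\). The definitions give

\[
F(I)=\sum_i\|L_{A_i}\|^2,\qquad f_1(I)=S-L,\qquad f_2(I)=S+L.
\]

The eigenvalues of \(S_{A_i}\) are at most \((1+\|L_{A_i}\|^2)^{1/2}\), so the Cauchy–Schwarz inequality gives \(0\preceq S\preceq n\kappa I\).

**The decrease in one step.** Summing Lemma 3.2 over the \(A_i\) gives \(F(Y)\le G(Y)\) for all \(Y\succ0\), where

\[
G(Y)=F(I)+\langle S-L,\,Y-I\rangle+\langle S+L,\,Y^{-1}-I\rangle .
\]

By (4), \(S+L=W(S-L)W\). Since \(S-L\succ0\), completing the square gives

\[
G(Y)-G(W)=\big\langle S-L,\,(Y-W)Y^{-1}(Y-W)\big\rangle\ge0 .
\]

Thus \(F(W)\le G(W)\le G(Y)\) for every \(Y\succ0\). Choose

\[
Y=(I+Z^2)^{1/2}+Z\succ0,\qquad Z=\frac{L}{n\kappa}.
\]

Then \(Y^{-1}=(I+Z^2)^{1/2}-Z\). Hence \(Y-Y^{-1}=2Z\), and \(Y+Y^{-1}-2I\preceq Z^2\) because \(\sqrt{1+z^2}\le1+z^2/2\). It follows that

\[
F(W)\le F(I)-2\langle L,Z\rangle+\langle S,Z^2\rangle\le F(I)-\frac{\|L\|^2}{n\kappa}. \tag{7}
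\]

**The remaining gap.** Squaring Lemma 3.3 and summing over the \(A_i\) gives, for every \(Y\succ0\),

\[
F(Y)\ge F(I)-2\langle L,\log Y\rangle+n\|\log Y\|^2\ge F(I)-\frac{\|L\|^2}{n}. \tag{8}
\]

So \(\|L\|^2/n\ge F(I)-F_*\). Inserting this in (7) proves (6).

**Convergence.** By (6), \(F(X_k)\) is nonincreasing. The factor \(1-1/\kappa\) is therefore at most \(q\) at every iterate, which is the first inequality of the theorem.

Now take \(X\) above to be any minimizer \(\hat X\). Then (7) forces \(L=0\), and the first inequality in (8) reads \(F(Y)\ge F_*+n\operatorname{dist}(I,Y)^2\). Undoing the congruence, we obtain

\[
n\operatorname{dist}(\hat X,Y)^2\le F(Y)-F_*\qquad\text{for all }Y\succ0.
\]

This shows that \(\hat X\) is unique, and \(Y=X_k\) gives the second inequality of the theorem. In particular \(\log(\hat X^{-1/2}X_k\hat X^{-1/2})\to0\), so \(X_k\to\hat X\). ∎

## 4 Comparison

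The table sets the proof above against the one in [11], the more detailed of the two earlier proofs.

| Step | Proof in [11] | Proof above |
|---|---|---|
| The surrogate lies above \(F\) | Matrix derivatives, an auxiliary concave function, inversion of \(g_2\), and coercivity | The scalar inequality (5) and Lemma 2.1 |
| The update minimizes the surrogate | Operator convexity of the inverse and a matrix derivative | Completing a square |
| Lower bound for \(F\) | The semiparallelogram law, cited | Lemma 3.3, proved from Lemma 2.1 |
| Decrease in one step | Second derivatives along geodesics, bounded by compactness near \(\hat X\) | One test matrix |
| Convergence of \(X_k\) | A theorem on accumulation points of MM sequences, and subsequences | A consequence of (7) and (8) |
| Rate obtained | An unspecified factor, for large \(k\) | An explicit factor, for all \(k\) |

The factor in (6) approaches 1 as \(F(X)/n\) grows, and this reflects the behavior of the algorithm. Take \(p=1\), \(n=2\), \(A_1=e^a\) and \(A_2=e^{-a}\), with \(a>0\). Then \(F(e^x)=2a^2+2x^2\), and (3) gives

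\[
\log T(e^x)=x-\operatorname{artanh}\frac{2x}{\sqrt{1+(a-x)^2}+\sqrt{1+(a+x)^2}}=\rho x+O(x^3),
\]

where \(\rho=1-(1+a^2)^{-1/2}\). As \(x\to0\), the true ratio of successive gaps tends to \(\rho^2\), and the factor in (6) tends to \(\rho\). Near the solution of this example, (6) therefore overestimates the number of iterations by a factor of about two.

## 5 Conclusion

Zhang's theorem follows from two bounds at the current iterate: one step gains at least \(\|L\|^2/(n\kappa)\), and at most \(\|L\|^2/n\) remains to be gained. Both come from scalar inequalities through Klein's inequality. Together they give uniqueness of the mean, convergence from every positive definite starting point, and a linear rate that holds from the first step and depends only on \(F(X_1)/n\).
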